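\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{Optimal Community Detection with an Arbitrary Background in the Logistic Regression Augmented Blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logistic regression augmented blockmodel of Zhao, Pan and Du, covariates govern which nodes are relevant, the relevant nodes form communities, and the links among the remaining background nodes are unspecified. Their consistency theorem covers one community and a homogeneous background, and states no rate. We treat any number of communities and a background that may contain most of the nodes and be wired by an adversary. A reweighted pseudo-likelihood estimator, computed in polynomial time with unknown link probabilities, misclassifies an expected proportion at most $\exp\{-I+O(\sqrt I)\}$ of all nodes. Here $I$ is a Chernoff--Hellinger divergence with the background block left out. The bound is uniform over all backgrounds and all initial labelings that satisfy a plurality condition. The exponent is optimal in sparse networks, and consistency can fail if ties are allowed in the plurality condition. We also determine exactly when the covariates can replace the initial labels.
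\end{abstract}

\section{Introduction}

In many networks only some of the nodes belong to communities of interest. In a gene network, a few pathways may be involved in a disease, while most genes are irrelevant to it and have a rich structure of their own. Zhao, Pan and Du (2018) modeled such data in two stages. A logistic regression decides which nodes are relevant, and a stochastic blockmodel generates the links. The robust version of their model, which underlies the method they recommend, assumes nothing about links between two background nodes.

Their main result (Theorem 5.1) does not cover that version. It concerns a directed blockmodel with one community, a homogeneous background and one equally spaced covariate. It shows that one expectation-maximization step is weakly consistent, uniformly over a class of initial labelings. The step uses the true confusion matrix of the initial labeling, and conditions are imposed on the starting values and on the logistic fit.

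We prove a uniform theorem for the robust model itself, with the optimal error exponent. Misclassified background nodes count as errors. The exponent equals that of the least favorable \emph{homogeneous} background. Thus, once the initial labels indicate which communities are meant, an adversary who sees the data and controls all links among 99\% of the nodes does no more harm to the exponent than an Erd\H{o}s--R\'enyi graph. Our estimator differs from that of Zhao, Pan and Du, for reasons given in Section 4.

A second contribution concerns the covariates. An arbitrary background can contain imitations of the communities. We identify the sets of communities that can be imitated and find the exact threshold, in terms of the odds of relevance, at which the logistic model exposes the imitation. For two or more communities with generic link probabilities, any nonconstant logistic effect suffices, and no initial labels are needed.

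When all links follow a blockmodel, pseudo-likelihood methods were analyzed by Amini et al.\ (2013) and Wang et al.\ (2023), and logistic membership models by Weng and Feng (2022). Optimal exponents and exact recovery thresholds in that setting are due to Abbe and Sandon (2015), Zhang and Zhou (2016), Yun and Proutiere (2016) and Gao et al.\ (2017); see Liu, Wang and Yue (2026) for a recent result. Cai and Li (2015), Liu and Moitra (2022), Ding et al.\ (2025) and Hopkins et al.\ (2026) allow corruptions anywhere in the graph, but only on a small fraction of nodes or edges. The bounds of Liu and Moitra and of Ding et al.\ contain that fraction as an additive term. The closest work is on semirandom models in the style of Feige and Kilian (2001). Charikar, Steinhardt and Valiant (2017) and Cherapanamjeri, Mohanty and Yau (2020) allow most rows of a directed adjacency matrix to be arbitrary. They return a list of sets, one of which has error proportion of order $1/I$ in our notation. In the present model we reduce this to $e^{-(1-o(1))I}$ and return a single labeling.

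Several ingredients are borrowed. Our first filter is a variant of that of Diakonikolas et al.\ (2021), and candidate means are screened by a convex program as in Diakonikolas et al.\ (2025). Protecting a voting step by a semidefinite program is an idea of Liu and Moitra (2022). Planting a copy is the standard obstruction to unique recovery in semirandom models.

\section{Methods}

The network has a symmetric adjacency matrix $A$ with zero diagonal. Node $i$ has a row vector of covariates $x_i$ and a label $c_i\in\{0,1,\dots,K\}$, where $0$ denotes the background. The classes are $\cC_a=\{i:c_i=a\}$, with sizes $n_a$, and $\cR=\{i:c_i\ne0\}$ is the set of relevant nodes. The data arise as follows.
\begin{enumerate}
\item Independently for each $i$, node $i$ is relevant with probability $\sigma_i=e^{x_i\beta}/(1+e^{x_i\beta})$.
\item Each relevant node independently joins community $k$ with probability $\pi_k$.
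\item Given $c$, the $A_{ij}$ with $i<j$ and $(c_i,c_j)\ne(0,0)$ are independent Bernoulli variables with means $P_{c_ic_j}$. Here $P$ is symmetric and has no entry $P_{00}$. The graph $\Gamma$ on $\cC_0$ is arbitrary.
\end{enumerate}
Let $A^\circ$ be $A$ with the background block set to zero. We always take the supremum over $\Gamma$ inside the expectation, so $\Gamma$ may depend on everything else.

Put
\[
b=n\max P_{kl},\qquad \Delta=n(\max P_{kl}-\min P_{kl}),\qquad s=\Delta^2/b ,
\]
so that $s\le\Delta\le b\le n$. Two labels $k\ne l$ can be compared on the columns where both of their rows of $P$ are defined. These are $J_{kl}=\{0,\dots,K\}$ if $k,l\ge1$, and $J_{kl}=\{1,\dots,K\}$ otherwise. For an integer $\kappa\ge2$ we assume:
\begin{itemize}
\item[(A1)] $n_a\ge n/\kappa$ for $a=0,\dots,K$, and hence $K<\kappa$;
\item[(A2)] every entry of $P$ is at least $b/(\kappa n)$;
\item[(A3)] $\max_{a\in J_{kl}}|P_{ka}-P_{la}|\ge\Delta/(\kappa n)>0$ for all $k\ne l$.
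\end{itemize}
The communities need not be assortative, and the contrast $\Delta/b$ may tend to zero. With $h_t(x,y)=(1-t)x+ty-x^{1-t}y^t$, define
\begin{equation}\label{I}
I=\min_{k\ne l}\ \max_{0\le t\le1}\ \sum_{a\in J_{kl}}n_a\,h_t(P_{ka},P_{la}).
\end{equation}
Since $h_t$ is nonnegative and concave in $t$, we have $h_t\le2h_{1/2}=(\sqrt x-\sqrt y)^2$. Together with (A1)--(A3) this gives
\begin{equation}\label{Is}
s/(8\kappa^3)\le I\le\min(\kappa s/4,\ b).
\end{equation}

Call a nonempty set $U\subseteq\{1,\dots,K\}$ \emph{detachable} if
\[
P_{ua}=P_{0a}\quad(u\in U,\ a\in\{1,\dots,K\}\setminus U),\qquad P_{u0}=P_{u'0}\quad(u,u'\in U).
\]
These are the sets that the background can imitate. If $K=1$, then $\{1\}$ is detachable. If $K\ge2$ and the entries $P_{kl}$, $k\le l$, are distinct, no set is detachable.

\section{Estimating Procedures}

We first find a few disjoint sets of nodes, called modules, which include an approximation to each community. Matrix norms are spectral and vector norms Euclidean unless indicated. Write $D_w=\mathrm{diag}(w)$. For a matrix $Y$ with rows $Y_1,\dots,Y_n$, consider the problem
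\[
\text{maximize }\sum_iw_i\quad\text{subject to}\quad w\in[0,1]^n,\quad\|D_w^{1/2}Y\|\le t .
\]
This is a semidefinite program, because the last constraint says that $\sum_iw_iY_i^TY_i$ has no eigenvalue above $t^2$. Let $W(Y,t)$ be a feasible point whose objective is within $1$ of the maximum. Below, $\theta$ is the absolute constant in \eqref{conc}.

\medskip\noindent\textbf{Algorithm 1:} (Extraction of modules)
\begin{enumerate}
\item Let $\hat b$ be $8\kappa^2$ times the $\lceil n/(2\kappa)\rceil$th smallest degree. Set $\tau=\theta\sqrt{\hat b}$, $\tau_1=6\kappa^2\tau$, $\tau_2=5\kappa\tau_1$ and $q=8\kappa^2$.
\item Start with $w=\mathbf 1$. While the $q$th singular value of $D_w^{1/2}A$ exceeds $\sqrt{8\kappa}\,\tau$, do the following. Let $\Phi$ be the $n\times q$ matrix of leading left singular vectors, put $\ell_i=\|\Phi_i\|^2$, and subtract from $w$ the largest multiple of $\ell$ that leaves it nonnegative. On stopping, let $\Pi$ be the projection onto the $q$ leading right singular vectors.
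\item For each row $v$ of $A\Pi$, compute $w=W(A-\mathbf 1v,\tau_1)$ and $S_v=\{i:w_i>1/2\}$. Call $S_v$ a candidate if $|S_v|\ge n/(2\kappa)$.
\item Go through the candidates in decreasing order of size. If at least half of $S_v$ lies outside the modules found so far, that part of $S_v$ becomes a new \emph{module}, with \emph{profile} $v$.
\end{enumerate}

There are at most $4\kappa$ modules. A \emph{selection} consists of $K$ distinct modules $Z_1,\dots,Z_K$, with profiles $v_1,\dots,v_K$. Given a selection, let $Z_0$ be the set of remaining nodes and put
\[
Q_{ka}=\mathrm{median}\{v_{kj}:j\in Z_a\}\quad(k\ge1,\ a\ge0),\qquad Q_{0k}=Q_{k0}.
\]
We use one of two selection rules.
\begin{itemize}
\item \emph{By initial labels $e$.} Let $Z_k$ be a module with the largest number of nodes having $e_i=k$.
\item \emph{By covariates.} The input is a set $H$ of nodes, possibly empty, whose covariates suggest relevance. Among the selections satisfying
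\begin{equation}\label{tests}
\sum_{j\in Z_0}|v_{kj}-Q_{k0}|\le\tau_2,\qquad\|\bar x(Z_k)-\bar x(Z_l)\|\le1/\kappa\qquad(1\le k,l\le K),
\end{equation}
choose one that maximizes $|H\setminus Z_0|$. Here $\bar x(Z)$ is the average of $x_i$ over $Z$.
\end{itemize}

\section{Robust Community Detection}

The robust pseudo-likelihood of Zhao, Pan and Du classifies a node by its numbers of links to the $K$ current communities. It has two weaknesses. First, it discards links to the background even when two communities are compared, although these links are then informative. Second, wrongly labeled background nodes bring $\Gamma$ back into the counts. For example, let $K=1$, let $P_{11}/P_{10}>1$ be fixed, and give the label $1$ to $m$ background nodes, where $1\ll b\ll m\ll n$. Let $\Gamma$ join them to half of the other background nodes. The typical count of a relevant node then lies between the typical counts of the two halves. No threshold on the count is consistent, although only $o(n)$ labels are wrong.

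We therefore compare labels in pairs, each pair on its own columns, and reweight the nodes in every round. The algorithm admits any offsets $\eta_{ik}$ with $|\eta_{ik}|\le\kappa$. They may be zero, or truncated log prior probabilities from a logistic fit.

\medskip\noindent\textbf{Algorithm 2:} (Reweighted pseudo-likelihood) Given a selection, set $z_j=a$ for $j\in Z_a$. Keep the $v_k$ and $Q$ fixed, and repeat the following $\lceil\log_2n\rceil+1$ times.
\begin{itemize}
\item Weighting step: Let $Y_j=A_j-v_{z_j}$ if $z_j\ne0$, and $Y_j=0$ otherwise. Compute $w=W(Y,\tau_2)$ and
\[
B_{ia}=\sum_jw_jA_{ij}1(z_j=a),\qquad\hat n_a=\sum_jw_j1(z_j=a).
\]
\item Labeling step: For $k\ne l$ let
\[
T_i(k,l)=\eta_{ik}-\eta_{il}+\sum_{a\in J_{kl}}\Big\{B_{ia}\log\frac{Q_{ka}}{Q_{la}}-\hat n_a(Q_{ka}-Q_{la})\Big\}.
\]
For all $i$ simultaneously, set $z_i=k$ if $T_i(k,l)>0$ for every $l\ne k$, and set $z_i=0$ if there is no such $k$.
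\end{itemize}
At most one $k$ qualifies, since $T_i(k,l)=-T_i(l,k)$. We denote the final labeling by $\hat c(e)$ or $\hat c(H)$, according to the selection rule. If any operation is undefined, all nodes receive the label $0$. The estimator $\hat c(e)$ needs only $A$, $e$, $K$ and $\kappa$, and its running time is a fixed polynomial in $n$.

\section{Asymptotic Properties}

The loss is the misclassification proportion
\[
M_n(\hat c)=\min_\phi\frac1n\sum_{i=1}^n1\{\phi(\hat c_i)\ne c_i\},
\]
where $\phi$ ranges over permutations of the labels that fix $0$. For initial labels $e$, let $R_{ka}=n^{-1}\sum_i1(e_i=k,c_i=a)$ and
\[
\cE(\delta)=\{e:\ R_{kk}\ge R_{ka}+\delta\ \text{ for all }k\ge1\text{ and }a\ne k\}.
\]
Thus community $k$ must hold a plurality among the nodes initially labeled $k$. The first theorem treats $c$ as fixed, so it holds for any covariates.

\begin{thm}[Main result]\label{main}
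There is a number $L$, equal to an absolute power of $\kappa$, such that under (A1)--(A3),
\[
E\Big[\sup_\Gamma\ \sup_{e\in\cE(L/I)}M_n\{\hat c(e)\}\Big]\le\exp\big(-I+L\sqrt I\big).
\]
\end{thm}

The bound holds for every $n$. It is $e^{-(1-o(1))I}$ whenever $I/L^2\to\infty$, so $K$ may grow and the relevant fraction may shrink. For fixed $\kappa$ and $I\ge(1+\epsilon)\log n$, Markov's inequality shows that, with probability tending to one, every node is labeled correctly for all $\Gamma$ and all $e\in\cE(L/I)$. For $K=1$ this is the sharp threshold that Hajek, Wu and Xu (2016) found for a dense subgraph planted in an Erd\H{o}s--R\'enyi graph.

In the setting of Zhao, Pan and Du, no condition on $e$ is needed. Suppose that $K=1$, the background is homogeneous, (A1) holds, and $P_{11}/P_{10}$ and $P_{00}/P_{10}$ are fixed and different from $1$. Then the expected supremum of the error over \emph{all} $e$, up to exchanging the two labels, is exponentially small in $b$; see Appendix D.

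The next two theorems concern the following \emph{logistic setting}. The labels are drawn as in Section 2, with $K$, $\beta$ and $\pi_k>0$ fixed. The $x_i$ lie in the support of a compactly supported law $\nu$, and their empirical law converges weakly to $\nu$. The link probabilities are $P_{kl}=p_n+p_n'P^*_{kl}$ for a fixed $P^*$, they satisfy (A2) and (A3), and $b=o(n)$. The number $\kappa$ is any sufficiently large constant. Let $\bar I$ be \eqref{I} with $n_a$ replaced by $E(n_a)$.

\begin{thm}[Optimality]\label{lower}
(i) In the logistic setting there is a homogeneous background under which every estimator satisfies
\[
E\{M_n(\hat c)\}\ge\exp\big\{-(1+o(1))\bar I-O(1+\bar I^{1/2})\big\}.
\]
This holds even if the estimator is given all parameters and the true labels outside a fixed set of $\lfloor n/(4\kappa)\rfloor$ nodes.

(ii) Let $c$ be fixed and satisfy (A1), and let $U$ be detachable with $\sum_{u\in U}n_u\le n_0$. There are a labeling $c'$ with the same class sizes and an $e$ that lies in $\cE(0)$ for both $c$ and $c'$, such that every estimator based on $(A,e)$ has $E\sup_\Gamma M_n\ge1/(2\kappa)$ under $c$ or under $c'$.
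\end{thm}

Under (A1), the labels revealed in (i), completed by zeros, belong to $\cE\{3/(4\kappa)\}$. Hence the exponent in Theorem \ref{main} cannot be improved, and $\bar I\to\infty$ is necessary for consistency. Part (ii) shows that the vanishing margin $L/I$ cannot be replaced by zero.

To describe when initial labels are unnecessary, let $\pi_U=\sum_{u\in U}\pi_u$ and define
\[
\pi_*=\min\{\pi_U:U\text{ detachable}\},\qquad\Lambda=\pi_*\max_{x\in\mathrm{supp}\,\nu}e^{x\beta},
\]
with $\Lambda=\infty$ if no set is detachable.

\begin{thm}[Covariate threshold]\label{cov}
In the logistic setting, suppose that $x\beta$ is not constant under $\nu$ and that $\bar I\to\infty$.

(i) Suppose $\Lambda>1$. If no set is detachable, take $H=\emptyset$. Otherwise take any $H$, determined by the covariates, such that
\begin{equation}\label{H}
\liminf_{n\to\infty}\frac1n\sum_{i\in H}\{\pi_*\sigma_i-(1-\sigma_i)\}>0 .
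\end{equation}
Then $E\sup_\Gamma M_n\{\hat c(H)\}\le\exp\{-(1-o(1))\bar I\}$.

(ii) Suppose $\Lambda\le1$. Then $\liminf_nE\sup_\Gamma M_n(\hat c)>0$ for every estimator based on $A$ and the covariates, even if all parameters are known.
\end{thm}

When $1<\Lambda<\infty$, the set $H=\{i:x_i\beta>t\}$ satisfies \eqref{H} for every $t$ strictly between $-\log\pi_*$ and $\max x\beta$. The user therefore needs only a ranking of the nodes by $x_i\beta$ and a high enough cutoff. With a single covariate, the ranking is given by the sign of its coefficient. For $K=1$, the condition $\Lambda>1$ says that some covariate values make relevance more likely than not.

The upper bounds rest on two lemmas. From now on $C$ denotes a positive quantity bounded by an absolute power of $\kappa$, which may change from line to line. Let $\mu_k=(P_{kc_j})_{j\le n}$ for $k\ge1$.

\begin{lemma}\label{modules}
Assume (A1)--(A3) and $I\ge C$. There is an event $\Omega$, determined by $A^\circ$, with $\pr(\Omega)\ge1-e^{-b}$, on which the following holds for every $\Gamma$. Each module has a class, called its home, that contains all but $Cn/s$ of its nodes. For each $k\ge1$ exactly one module has home $k$. This module differs from $\cC_k$ in at most $Cn/s$ nodes, and its profile satisfies $\|v-\mu_k\|\le4\kappa\tau_1/\sqrt n$.
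\end{lemma}

Call a selection \emph{correct} if $Z_k$ has home $k$ for $k=1,\dots,K$.

\begin{lemma}\label{refine}
Under the same assumptions, let $\hat c$ be the output of Algorithm 2 for the correct selection. Then $E\{1_\Omega\sup_{\Gamma,\eta}M_n(\hat c)\}\le\exp(-I+C\sqrt I)$.
\end{lemma}

All proofs are in the appendices.

\section{Discussion}

An unspecified background has two separate costs. It removes one column from each comparison between a community and the background, and this determines the exponent. It can also imitate a detachable set of communities, and this determines what side information is needed. Bounded covariates do not change the exponent, but they can decide whether consistency is possible at all.

We have not optimized the power of $\kappa$, and the constants in Algorithm 1 are chosen for the proofs. Numerical performance is not studied here. Links between a community and the background are assumed to have a common probability, as in the model of Zhao, Pan and Du. Their simulations also let this probability vary across background nodes, and our theorems do not cover that extension.

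\appendix

\section{Proof of Non-identifiability}

We prove Theorems \ref{lower}(ii) and \ref{cov}(ii). Let $U$ be detachable, and let $p$ be the common value of $P_{u0}$ for $u\in U$. Introduce a new type $\tilde u$ for each $u\in U$, and extend $P$ symmetrically by
\[
P_{\tilde u\tilde v}=P_{uv},\qquad P_{\tilde ua}=P_{0a}\quad(1\le a\le K),\qquad P_{\tilde u0}=P_{00}=p .
\]
By detachability, $P_{\tilde uv}=p$ for $u,v\in U$, and $P_{\tilde ua}=P_{ua}$ for every original label $a\notin U$. So the extended matrix is unchanged when all $u\in U$ are exchanged with their copies $\tilde u$.

Given a type for each node, draw $A$ from the extended blockmodel. Define $c$ by sending each $\tilde u$ to $0$. Define $c'$ by sending each $u\in U$ to $0$ and each $\tilde u$ to $u$. Then $A$ obeys step 3 of the model, with matrix $P$, both for $c$ and for $c'$. A node with type in $U$ is relevant under $c$ and background under $c'$. Hence the two losses of any labeling add up to at least $\sum_{u\in U}n_u/n$.

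For Theorem \ref{lower}(ii), give the type $\tilde u$ to $n_u$ background nodes for each $u\in U$. Let $e_i=u$ on the types $u$ and $\tilde u$, and $e_i=c_i$ elsewhere. Then $e\in\cE(0)$ under both labelings, and the two expected losses add up to at least $1/\kappa$.

For Theorem \ref{cov}(ii), choose $U$ with $\pi_U=\pi_*$. Independently for each $i$, assign the type $k\ge1$ with probability $\pi_k\sigma_i$, the type $\tilde u$ with probability $\pi_u\sigma_i$, and the type $0$ otherwise. This is possible because $\Lambda\le1$ gives $\pi_U\sigma_i\le1-\sigma_i$. Now $(A,c)$ follows the logistic model with a random $\Gamma$, and $(A,c')$ has the same law. The expected loss is therefore at least $\pi_U\sum_i\sigma_i/(2n)$, which is bounded away from zero. \qed

\section{Proof of Lemma \ref{modules}}

By \eqref{Is}, we may assume that $s$, and hence $b$ and $n$, exceed any given absolute power of $\kappa$. Put $\bar A_{ij}=P_{c_ic_j}$ whenever $(c_i,c_j)\ne(0,0)$, including $i=j$. Let $Y_G$ denote the rows of a matrix $Y$ indexed by $G$, and $\|v\|_G$ the norm of the coordinates of $v$ in $G$. We use the Chernoff bound $\pr(X\ge9b)\le e^{-11b}$ for a sum $X$ of independent Bernoulli variables with $E(X)\le b$.

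\medskip\noindent\emph{Step 1: concentration.} We construct a set $G\subseteq\cR$, determined by $A^\circ$, such that for an absolute constant $\theta$,
\begin{equation}\label{conc}
\|(A-\bar A)_G\|\le\theta\sqrt b,\qquad E|F_0|\le2ne^{-2b},
\end{equation}
where $F_0$ consists of the nodes in $\cR\setminus G$ and their neighbors. On the rows $\cR$ we have $A=A^\circ$, and $\bar A$ differs from $EA^\circ$ only on the diagonal, by at most $1$.

Suppose $b\ge\log n$. Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) show the following. If $X$ is symmetric with independent centered entries bounded by $1$, and the variances in each row sum to at most $b$, then $\pr(\|X\|\ge5\sqrt b+t)\le ne^{-t^2/\theta'}$ for an absolute $\theta'$. Apply this to $A^\circ-EA^\circ$ with $t^2=3\theta'b$. Take $G=\emptyset$ on the exceptional event, which has probability at most $e^{-2b}$, and $G=\cR$ otherwise.

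Suppose $b<\log n$. Le, Levina and Vershynin (2017, Theorem 2.1) show the following for a graph $A^\circ$ with independent edges and largest edge probability $b/n$. With probability at least $1-n^{-2}$, deleting the edges at any set of at most $10n/b$ nodes gives a matrix $A'$ with $\|A'-EA^\circ\|\le\theta''(\sqrt b+\sqrt{d'})$. Here $d'$ is the largest remaining degree and $\theta''$ is absolute. Let $\mathcal D$ be the set of nodes with degree above $10b$ in $A^\circ$. Take $G=\emptyset$ if that event fails or if $|\mathcal D|>10n/b$, which has probability at most $e^{-2b}+be^{-11b}$. Otherwise let $G$ be the set of relevant nodes at distance at least $2$ from $\mathcal D$ in $A^\circ$. Their rows are unaffected by deleting the edges at $\mathcal D$, which gives the norm bound. In this case every node of $F_0$ is within distance $2$ of $\mathcal D$. By a union bound over paths, a given node is that close with probability at most $(1+b+b^2)e^{-11b}$, since the end of the path must have at least $9b$ further edges. This proves \eqref{conc}.

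\medskip\noindent\emph{Step 2: the event $\Omega$.} Let $r=\lceil n/(2\kappa)\rceil$, and let $\Omega$ be the event that
\begin{itemize}
\item every set of $r$ nodes meets at least $rb/(8\kappa^2)$ edges of $A^\circ$;
\item at least $r$ relevant nodes have degree at most $10b$;
\item $|F_0|\le n/b$.
\end{itemize}
By (A1) and (A2), a fixed set of $r$ nodes meets at least $rb/(4\kappa^2)$ edges on average. So the first condition fails with probability at most $2^n\exp\{-rb/(32\kappa^2)\}\le e^{-2b}$. By Markov's inequality, the others fail with probabilities at most $2\kappa e^{-11b}$ and $2be^{-2b}$. Thus $\pr(\Omega)\ge1-e^{-b}$.

The graph $\Gamma$ can only raise degrees, and it does not change the degrees of relevant nodes. So on $\Omega$ we have $b\le\hat b\le80\kappa^2b$ for every $\Gamma$, and
\begin{equation}\label{det}
\|(A-\bar A)_G\|\le\tau\le C\sqrt b,\qquad g:=|\cR\setminus G|\le n/b .
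\end{equation}
The rest of the proof is deterministic. Put $G_k=G\cap\cC_k$ for $k\ge1$, and $G_0=\cC_0$. Each of these sets has at least $3n/(4\kappa)$ nodes.

\medskip\noindent\emph{Step 3: the filter.} In a pass through step 2 of Algorithm 1 we have $\Phi=D_w^{1/2}AV\Sigma^{-1}$, where $V$ and $\Sigma$ hold the leading right singular vectors and singular values. So $\ell_i=0$ whenever $w_i=0$. Each pass therefore sets a new weight to zero, and there are at most $n$ passes.

Since $\bar A_G$ has rank at most $K$, \eqref{det} shows that $\Phi_G$ is within $(8\kappa)^{-1/2}$ of a matrix of rank at most $K$. Also $\|\Phi_G\|\le1$. Therefore
\[
\sum_{i\in G}\ell_i=\|\Phi_G\|_F^2\le K+\frac q{8\kappa}\le\frac q{4\kappa}=\frac1{4\kappa}\sum_i\ell_i .
\]
The total weight removed is at most $n$, so $G$ loses at most $n/(4\kappa)$. Each $G_k$, $k\ge1$, thus keeps weight at least $n/(2\kappa)$.

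On stopping, $\|D_w^{1/2}(A-A\Pi)\|\le\sqrt{8\kappa}\,\tau$. Restricting to the rows $G_k$ and using \eqref{det} gives
\[
\|\mu_k-\mu_k\Pi\|\le(\sqrt{8\kappa}+1)\,\tau\sqrt{2\kappa/n}.
\]
Moreover $\|(A-\bar A)_G\Pi\|_F^2\le q\tau^2$, so some $i\in G_k$ has $\|(A_i-\mu_k)\Pi\|^2\le2\kappa q\tau^2/n$. Adding the two bounds and using $\kappa\ge2$, the row $v=A_i\Pi$ satisfies
\begin{equation}\label{goodv}
\|v-\mu_k\|\le(\tau_1-\tau)/\sqrt n .
\end{equation}

\medskip\noindent\emph{Step 4: feasible weights concentrate on one class.} Let $v$ be any row vector, let $w\in[0,1]^n$ satisfy $\|D_w^{1/2}(A-\mathbf 1v)\|\le\tau_1$, and put $\omega_a=\sum_{i\in G_a}w_i$. Define $\mu_{0j}=P_{0c_j}$ for $j\in\cR$. Then
\begin{equation}\label{pure}
\sqrt{\omega_k}\,\|v-\mu_k\|\le2\tau_1\quad(k\ge1),\qquad\sqrt{\omega_0}\,\|v-\mu_0\|_G\le2\tau_1 .
\end{equation}
For the first bound, restrict to the rows $G_k$ and replace $A$ by $\bar A$, at a cost of at most $\tau$. For the second, do the same on the rows $\cC_0$ and the columns $G$. This block of $A-\bar A$ is the transpose of a block of $(A-\bar A)_G$, so \eqref{det} again applies.

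By (A3), for distinct $k,l\ge1$,
\begin{equation}\label{sep}
\|\mu_k-\mu_l\|^2\ge\frac{\Delta^2}{2\kappa^3n},\qquad\|\mu_k-\mu_0\|_G^2\ge\frac{\Delta^2}{2\kappa^3n}.
\end{equation}
Hence $\min(\omega_a,\omega_{a'})\le32\kappa^3\tau_1^2n/\Delta^2\le Cn/s$ for $a\ne a'$. Call a class $a$ with the largest $\omega_a$ the home of $w$. The weight outside $G_a$ is then at most $\epsilon n$, where $\epsilon=C/s$ is chosen so that also $g+1\le\epsilon n$. If $\sum_iw_i\ge n/(4\kappa)$, then $\omega_a\ge n/(8\kappa)$, and \eqref{pure} gives
\begin{equation}\label{profile}
\|v-\mu_a\|\le4\kappa\tau_1/\sqrt n ,
\end{equation}
with the norm taken over $G$ if $a=0$. In particular, every candidate satisfies \eqref{profile} and has at most $2\epsilon n$ nodes outside its home.

\medskip\noindent\emph{Step 5: the modules.} Let $v$ satisfy \eqref{goodv}. The indicator of $G_k$ is feasible for $v$, so the computed weights sum to at least $n_k-\epsilon n$. By \eqref{goodv}, \eqref{sep} and \eqref{profile}, their home is $k$. Thus $\omega_k\ge n_k-2\epsilon n$ and $|\cC_k\setminus S_v|\le4\epsilon n$, and $S_v$ is a candidate.

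Let $S$ be the first candidate with home $k$ in step 4 of Algorithm 1. Then $|S|\ge n_k-4\epsilon n$, so $|\cC_k\setminus S|\le6\epsilon n$. The earlier modules have other homes and cover at most $8\kappa\epsilon n$ nodes of $\cC_k$. So $S$ yields a module that differs from $\cC_k$ in at most $(8\kappa+8)\epsilon n$ nodes. Any later candidate with home $k$ has at most $8\epsilon n$ uncovered nodes and is discarded. \qed

\section{Proof of Lemma \ref{refine}}

\emph{Step 1: the starting values.} On $\Omega$, the initial labeling $z$ has at most $C_*n/s$ errors, where $C_*\ge1$ is an absolute power of $\kappa$. So $|Z_a|\ge n/(2\kappa)$, and at least three quarters of $Z_a$ lies in $\cC_a$. By \eqref{profile}, fewer than $n/(8\kappa)$ coordinates of $v_k-\mu_k$ exceed $C\sqrt b/n$ in absolute value, for a suitable $C$. Hence the medians satisfy
\begin{equation}\label{Q}
|Q_{ka}-P_{ka}|\le C\sqrt b/n .
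\end{equation}
In particular $Q_{ka}\ge b/(2\kappa n)$.

\medskip\noindent\emph{Step 2: an exceptional set that does not depend on $\Gamma$.} Call $(i,a)$ admissible if $(c_i,a)\ne(0,0)$. For such pairs put $N_{ia}=\sum_{j\in\cC_a}A_{ij}$ and $\zeta_{ia}=N_{ia}-n_aP_{c_ia}$. For $k=c_i$ and $l\ne k$ define
\[
T_i^*(k,l)=\sum_{a\in J_{kl}}\Big\{N_{ia}\log\frac{P_{ka}}{P_{la}}-n_a(P_{ka}-P_{la})\Big\}.
\]
Let $\lambda$ be an absolute power of $\kappa$, to be chosen in Step 5. Let $F$ be the set of nodes $i$ with $T_i^*(c_i,l)\le\lambda\sqrt s$ for some $l\ne c_i$, or with $|\zeta_{ia}|>2\kappa\Delta$ for some admissible $a$. This set is determined by $A^\circ$.

A Bernoulli variable with mean $p$ has moment generating function at most $\exp\{p(e^y-1)\}$. Therefore, for $0\le t\le1$,
\[
E\exp\{-tT_i^*(k,l)\}\le\exp\Big\{1-\sum_{a\in J_{kl}}n_ah_t(P_{ka},P_{la})\Big\},
\]
where the term $1$ accounts for $A_{ii}=0$. Bernstein's inequality and $\Delta\le b$ give $\pr(|\zeta_{ia}|>2\kappa\Delta)\le2e^{-3\kappa s/8}\le2e^{-I}$. With \eqref{conc}, it follows that $f=2|F|+3|F_0|$ satisfies
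\begin{equation}\label{f}
E(f)\le Cn\exp(-I+\lambda\sqrt s).
\end{equation}

\medskip\noindent\emph{Step 3: the weighted sums.} Work on $\Omega$, and consider a round that starts from a labeling $z$ with $m\le C_*n/s$ errors. The indicator of $\{j\in G\cup\cC_0:z_j=c_j\}$ is feasible in the weighting step, because the corresponding rows of $Y$ form a matrix of norm at most $\tau+4\kappa\tau_1\le\tau_2$. Hence $\sum_j(1-w_j)\le m+g+1$.

Fix $a$, and put $d_j=w_j1(z_j=a)-1(c_j=a)$. Then $|d_j|\le1$ and $|d_j|\le1-w_j+1(z_j\ne c_j)$, so
\[
\max(\|d\|^2,\ |\hat n_a-n_a|)\le\sum_j|d_j|\le\rho:=2m+g+1\le Cn/s .
\]
Let $\hat\zeta_{ia}=B_{ia}-\hat n_aP_{c_ia}$, so that $\hat\zeta_{ia}-\zeta_{ia}=\sum_jd_j(A_{ij}-P_{c_ia})$. We claim that
\begin{equation}\label{key}
\sum_{i\notin F_0:\ (i,a)\text{ admissible}}(\hat\zeta_{ia}-\zeta_{ia})^2\le Cb\rho .
\end{equation}

A relevant node $i\notin F_0$ lies in $G$. For these nodes write
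\[
\hat\zeta_{ia}-\zeta_{ia}=\sum_jd_j(A_{ij}-\bar A_{ij})+\sum_jd_j(\bar A_{ij}-P_{c_ia}).
\]
As vectors in $i$, the two terms have norms at most $\tau\sqrt\rho$ and $\Delta\rho/\sqrt n$. The second is at most $C\sqrt{b\rho}$ because $\rho\le Cn/s$.

For $i\in\cC_0\setminus F_0$ we have $a\ge1$, and we split the sum over $j$ into three parts.
\begin{itemize}
\item The part $j\in G$ is bounded in the same way, using the transpose of $(A-\bar A)_G$.
\item For $j\in\cR\setminus G$ we have $A_{ij}=0$. This part has norm at most $gb/\sqrt n\le\sqrt{bg}$, by \eqref{det}.
\item For $j\in\cC_0$ we have $d_j=w_j1(z_j=a)$. This is the only part that involves $\Gamma$. With $y_j=\sqrt{w_j}\,1(z_j=a,c_j=0)$, it equals the $i$th coordinate of
\[
y^TD_w^{1/2}Y+\|y\|^2(v_a-\mu_a).
\]
Here $\|y\|^2\le\rho$. By the constraint on $w$ and by \eqref{profile}, the norm is at most $\tau_2\sqrt\rho+C\rho\sqrt{b/n}\le C\sqrt{b\rho}$.
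\end{itemize}
This proves \eqref{key}.

\medskip\noindent\emph{Step 4: the statistics.} Let $i\notin F$, $k=c_i$ and $l\ne k$. For $a\in J_{kl}$ put
\begin{align*}
\alpha_a&=\log(P_{ka}/P_{la}),&\varphi_a&=P_{ka}\alpha_a-P_{ka}+P_{la},\\
\hat\alpha_a&=\log(Q_{ka}/Q_{la}),&\hat\varphi_a&=P_{ka}\hat\alpha_a-Q_{ka}+Q_{la}.
\end{align*}
Then $T_i(k,l)-T_i^*(k,l)$ equals
\[
\eta_{ik}-\eta_{il}+\sum_{a\in J_{kl}}\big\{(\hat\zeta_{ia}-\zeta_{ia})\hat\alpha_a+\zeta_{ia}(\hat\alpha_a-\alpha_a)+\hat n_a(\hat\varphi_a-\varphi_a)+(\hat n_a-n_a)\varphi_a\big\}.
\]
By (A2) and \eqref{Q}, $|\hat\alpha_a|\le C\Delta/b$ and $|\hat\alpha_a-\alpha_a|\le C/\sqrt b$. Also $0\le\varphi_a\le(P_{ka}-P_{la})^2/P_{la}\le Cs/n$. The function $x\mapsto P_{ka}\log x-x$ has derivative $(P_{ka}-x)/x$. This is at most $C\Delta/b$ in absolute value on the interval spanned by the entries of $P$ and $Q$. So $n|\hat\varphi_a-\varphi_a|\le C\Delta/\sqrt b$. Since $\Delta/\sqrt b=\sqrt s$, we obtain
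\begin{equation}\label{T}
|T_i(k,l)-T_i^*(k,l)|\le C_1\sqrt s\,\Big(1+b^{-1/2}\max_{a\in J_{kl}}|\hat\zeta_{ia}-\zeta_{ia}|\Big),
\end{equation}
where $C_1$ is an absolute power of $\kappa$.

\medskip\noindent\emph{Step 5: contraction.} The constants in \eqref{key} and \eqref{T} do not depend on $\lambda$. Take $\lambda\ge2C_1$. If a node $i\notin F$ receives a wrong label, then $T_i(c_i,l)\le0$ for some $l\neq c_i$. By \eqref{T}, it has $|\hat\zeta_{ia}-\zeta_{ia}|\ge\lambda\sqrt b/(2C_1)$ for some admissible $a$. By \eqref{key}, there are at most $C\rho/\lambda^2$ such nodes outside $F_0$. Choose $\lambda$ so that this is at most $\rho/8$. The number of these nodes is then zero if $m+g=0$, and at most $(m+g)/2$ in every case. Since $g\le|F_0|$, the new number of errors satisfies
\[
m'\le|F|+|F_0|+(m+g)/2\le(f+m)/2 .
\]
If $f\le n/s$, the condition $m\le C_*n/s$ is preserved, and after $t$ rounds there are at most $f+2^{-t}n$ errors. The final number of errors is an integer, so it is at most $f$. This holds for every $\Gamma$ and all offsets. Finally, $\pr(f>n/s)\le sE(f)/n$. Hence
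\[
E\Big\{1_\Omega\sup_{\Gamma,\eta}M_n(\hat c)\Big\}\le(1+s)E(f)/n\le\exp(-I+C\sqrt I),
\]
by \eqref{f} and \eqref{Is}. \qed

\section{Proofs of Theorems \ref{main} and \ref{cov}(i)}

\emph{Theorem \ref{main}.} The bound is trivial if $I\le L^2$, so we may assume that the lemmas apply. On $\Omega$, the module with home $k$ contains at least $nR_{kk}-Cn/s$ nodes with $e_i=k$. Any other module has a home $a\ne k$ and contains at most $nR_{ka}+Cn/s$ such nodes. Since $I\le\kappa s/4$, the selection is correct for all $e\in\cE(L/I)$ once $L$ is a large enough power of $\kappa$. Lemma \ref{refine} and $\pr(\Omega^c)\le e^{-b}\le e^{-I}$ complete the proof. \qed

\medskip
We next verify the statement about the setting of Zhao, Pan and Du. Their directed network gives an undirected one on keeping the entries $A_{ij}$ with $i<j$. For a large constant $\kappa$, (A1)--(A3) hold with either class as the background, and in both cases $I$ is of order $b$. Lemma \ref{modules}, applied in both ways, shows that there are exactly two modules, one for each class. Whichever module $e$ selects, the selection is correct for one of the two readings, and Lemma \ref{refine} applies to that reading.

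\medskip\noindent\emph{Theorem \ref{cov}(i).} Consider the class sizes, the sums of $x_i$ over each class, and the numbers $|H\cap\cC_a|$. By Hoeffding's inequality and $b=o(n)$, all of them are within $n(b/n)^{1/4}=o(n)$ of their means, except with probability $o(e^{-b})$. Fix labels for which this holds, and work on $\Omega$. Then (A1) holds and $I=(1+o(1))\bar I$. By Lemma \ref{refine}, it suffices to show that for large $n$ the chosen selection is correct up to order.

The average of $x_i$ converges to the same vector $\xi_1$ on each community, and to a vector $\xi_0$ on the background. The number $(\xi_1-\xi_0)\beta$ is a positive multiple of the covariance of $x\beta$ and $e^{x\beta}/(1+e^{x\beta})$ under $\nu$, so it is positive. Take $\kappa$ so large that $\|\xi_1-\xi_0\|\ge2/\kappa$ and that unequal entries of $P$ differ by at least $\Delta/(\kappa n)$.

The correct selection passes the second test in \eqref{tests}, since all its averages tend to $\xi_1$. It passes the first because a median minimizes absolute deviations:
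\[
\sum_{j\in Z_0}|v_{kj}-Q_{k0}|\le\sum_{j\in Z_0}|v_{kj}-P_{k0}|\le\sqrt n\,\|v_k-\mu_k\|+C\Delta/s\le4\kappa\tau_1+o(\tau)\le\tau_2 .
\]

Now suppose that a selection passes both tests and omits the modules of a nonempty set $U$ of communities. It then contains $|U|$ modules with home $0$, and $Z_0$ contains all but $o(n)$ nodes of each $\cC_u$, $u\in U$. Let $Z_k$ be a selected module with home $a$. The first test, \eqref{profile} and the Cauchy--Schwarz inequality give
\begin{equation}\label{fit}
|Z_0\cap G_u|\,|P_{au}-Q_{k0}|\le\tau_2+4\kappa\tau_1=o(\Delta)\qquad\text{for every class $u$ with }(a,u)\ne(0,0).
\end{equation}
Thus $P_{au}=Q_{k0}+o(\Delta/n)$ for all $u\in U$. Taking $a=0$ shows that the $P_{0u}$, $u\in U$, are equal.

Suppose that $U$ is not detachable. Then $P_{au}\ne P_{a0}$ for some $u\in U$ and some community $a\notin U$. For the selected module $Z_k$ with home $a$, we get $|P_{a0}-Q_{k0}|\ge\Delta/(2\kappa n)$. So \eqref{fit} gives $|Z_0\cap\cC_0|=o(n)$. The selected modules with home $0$ therefore make up $\cC_0$, apart from $o(n)$ nodes, and a convex combination of their covariate averages is $\xi_0+o(1)$. By the second test, each of these averages is within $1/\kappa$ of $\bar x(Z_k)=\xi_1+o(1)$. This contradicts $\|\xi_1-\xi_0\|\ge2/\kappa$.

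Hence $U$ is detachable, and $\pi_U\ge\pi_*$. By \eqref{H}, for some constant $\delta>0$ and all large $n$,
\[
|H\setminus Z_0|\le|H\cap\cR|-\sum_{u\in U}|H\cap\cC_u|+|H\cap\cC_0|+o(n)\le|H\cap\cR|-\delta n .
\]
The correct selection has $|H\setminus Z_0|=|H\cap\cR|+o(n)$, so it is preferred. All these estimates are uniform in $\Gamma$. \qed

\section{Proof of Theorem \ref{lower}(i)}

We use the standard reduction to a test for one node; see Zhang and Zhou (2016). Let the pair $k\ne l$ attain the minimum in $\bar I$, ordered so that $k\ge1$. Link background nodes independently with probability $P_{00}=P_{k0}$. Rows $k$ and $l$ of the completed matrix then agree outside $J_{kl}$. For large $\kappa$, every node has each label with probability at least $2/\kappa$.

Let $S$ be the set of $\lfloor n/(4\kappa)\rfloor$ nodes whose labels are hidden. Given an estimator $\hat c$, permute its nonzero labels to agree as well as possible with $c$ outside $S$, and call the result $\tilde c$. Under (A1), $\tilde c$ makes at most $m=nM_n(\hat c)$ errors on $S$. This is clear if $m\ge|S|$. If $m<|S|$, every permutation other than the optimal one makes at least $2n/\kappa-|S|-m>m$ errors outside $S$, so the optimal one is chosen.

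Fix $i\in S$ and condition on all other labels. With probability tending to one, their class sizes are within $n^{2/3}$ of the $E(n_a)$, and then (A1) holds whatever $c_i$ is. Assume this is the case. Let $f_k$ and $f_l$ be the laws of row $i$ of $A$ given $c_i=k$ and $c_i=l$. The other links are independent of that row and of $c_i$. So the conditional probability that $\tilde c_i\ne c_i$ is at least $(2/\kappa)\sum\min(f_k,f_l)$.

The function $\psi(t)=\log\sum f_k^{1-t}f_l^t$ is strictly convex and vanishes at $0$ and $1$, so it has a minimizer $t\in(0,1)$. Let $E_t$ denote expectation under the law $e^{-\psi(t)}f_k^{1-t}f_l^t$, and put $X=\log(f_l/f_k)$. Then $E_tX=\psi'(t)=0$. Under this law the links are independent with probabilities at most $b/n$, and their coefficients in $X$ are at most $C\Delta/b$ in absolute value. So $E_tX^2\le Cs$. By Jensen's inequality,
\[
\sum\min(f_k,f_l)\ge e^{\psi(t)}E_te^{-|X|}\ge\exp\{\psi(t)-C\sqrt s\}.
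\]
Furthermore,
\[
\psi(t)=\sum_{j\ne i}\log\big\{1-h_t(P_{kc_j},P_{lc_j})-h_t(1-P_{kc_j},1-P_{lc_j})\big\}.
\]
All the terms $h_t$ are $O(b/n)=o(1)$. The first ones sum to at most $(1+o(1))\bar I$. The second ones sum to at most $\Delta^2/n=sb/n=o(\bar I)$. Hence $\psi(t)\ge-(1+o(1))\bar I$. Summing over $i\in S$ and using \eqref{Is} proves the claim. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{FOCS}.
\item Amini, A. A., Chen, A., Bickel, P. J. and Levina, E. (2013). Pseudo-likelihood methods for community detection in large sparse networks. \emph{Ann. Statist.} 41, 2097--2122.
\item Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2479--2506.
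\item Cai, T. T. and Li, X. (2015). Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. \emph{Ann. Statist.} 43, 1027--1059.
\item Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{STOC}.
\item Cherapanamjeri, Y., Mohanty, S. and Yau, M. (2020). List decodable mean estimation in nearly linear time. \emph{FOCS}.
\item Diakonikolas, I., Kane, D. M., Kongsgaard, D., Li, J. and Tian, K. (2021). List-decodable mean estimation in nearly-PCA time. \emph{NeurIPS}.
\item Diakonikolas, I., Kane, D. M., Lee, J. C. H. and Pittas, T. (2025). Clustering mixtures of bounded covariance distributions under optimal separation. \emph{SODA}.
\item Ding, J., Hua, Y., Lindberg, K., Steurer, D. and Storozhenko, A. (2025). Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613.
\item Feige, U. and Kilian, J. (2001). Heuristics for semirandom graph problems. \emph{J. Comput. System Sci.} 63, 639--671.
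\item Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.} 18.
\item Hajek, B., Wu, Y. and Xu, J. (2016). Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inform. Theory} 62, 2788--2797.
\item Hopkins, S. B., Hua, Y., Mohanty, S., Rajaraman, A. and Steurer, D. (2026). Optimal robust community detection. arXiv:2611.25157.
\item Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 538--561.
\item Liu, A. and Moitra, A. (2022). Minimax rates for robust community detection. \emph{FOCS}.
\item Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
\item Wang, J., Zhang, J., Liu, B., Zhu, J. and Guo, J. (2023). Fast network community detection with profile-pseudo likelihood methods. \emph{J. Amer. Statist. Assoc.} 118.
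\item Weng, H. and Feng, Y. (2022). Community detection with nodal information: likelihood and its variational approximation. \emph{Stat} 11.
\item Yun, S.-Y. and Proutiere, A. (2016). Optimal cluster recovery in the labeled stochastic block model. \emph{NeurIPS}.
\item Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.} 44, 2252--2280.
\item Zhao, Y., Pan, Q. and Du, C. (2018). Logistic regression augmented community detection for network data with application in identifying autism-related gene pathways. arXiv:1809.02262.
\end{list}

\end{document}
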